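# Single-level reformulations for stationary points in nonlinear robust optimization: a construction and black-box lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust problems that are non-convex in the decision and non-concave in the uncertain parameter are usually treated by alternating local steps with global solutions of the adversarial problem. We show that, for approximate stationary points, one single-level program can replace this iteration. We assume that the uncertainty set is compact, that the objective is lower $C^1$ and $L$-Lipschitz in the decision, and that the worst-case value is nonnegative and at most $\Delta$ at the starting point. For $\varepsilon\le L$ and $\delta\varepsilon\le\Delta$, we give an explicit mixed-integer nonlinear program with $O(\Delta L^2/(\delta\varepsilon^3))$ copies of the uncertainty set. Each of its optimal solutions contains a decision that passes a bundle stopping test with radius $\delta$ and tolerance $\varepsilon$. The number of copies depends neither on the dimensions nor on a modulus of non-convexity.

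We then prove two lower bounds for randomized methods that may solve arbitrary single-level programs globally, provided these access the objective through finitely many scenario variables. The bounds hold in sufficiently high dimension, for $C\le\Delta/(\delta\varepsilon)\le L^2/\varepsilon^2$ with an absolute constant $C$, and already for smooth objectives. First, the above number of copies is optimal up to a constant factor. Second, the programs must be solved to $\Omega(\Delta/(\delta\varepsilon))$ bits of objective precision in total. The second bound is tight up to a logarithmic factor, and up to a constant for proximal stationarity in weakly convex problems.

## 1 Introduction

The subject of this article is the robust optimization problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\max_{u\in\mathcal U}v(x,u), \tag{1}$$

where $v$ need not be convex in $x$ or concave in $u$.

The most successful technique of robust optimization is to replace (1) by a single-level problem and hand it to a solver. For a concave adversarial problem, duality provides such a reformulation [BEN09; BHV15]. If $v$ is convex in $x$, a Helly-type argument reduces (1) to a maximization over $n+1$ scenarios [Lev69; WJ22]. Without either property, global minimax problems are typically hard for the second level of the polynomial hierarchy [GW23], and no compact exact reformulation is to be expected.

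One therefore turns to iterative methods, which are surveyed in [Ley+20]. Discretization methods alternate between a master problem and the search for new scenarios [BF76; MB09; TJK23]. Kuchlbauer, Liers and Stingl [KLS22] aim at stationary points. They combine the non-convex bundle method of Noll [Nol13] with approximate global solutions of the adversarial problem, obtained for instance by mixed-integer programming, and prove asymptotic convergence for lower $C^1$ objectives.

In that approach, a global solver is available throughout, but it is only ever asked for the worst case at a fixed decision. It could equally well optimize over many scenarios and decisions at once, with optimality conditions as constraints. This leads to two questions. Can one global solve of moderate size deliver a robust stationary point? Can a more ingenious use of the solver reduce the total work? We study them for the problem class of [KLS22], with the following quantitative data.

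**Assumption 1.1.** *The set $\mathcal U\subset\mathbb R^m$ is nonempty and compact, and $v:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and lower $C^1$. Numbers $L,\Delta>0$ are known such that $v(\cdot,u)$ is $L$-Lipschitz for all $u\in\mathcal U$, $f\ge0$, and $f(0)\le\Delta$.*

We call a decision $(\delta,\varepsilon)$-stationary if cutting planes generated within distance $\delta$ have an aggregate subgradient of norm at most $\varepsilon$ and an aggregate linearization error of at most $\delta\varepsilon$. We measure a single-level program by its number of scenario variables, called *copies*, and by the number of *bits* to which its objective is resolved. For $\varepsilon\le L$ and $\delta\varepsilon\le\Delta$, our results are as follows.

1. Under Assumption 1.1, one explicit program with $O(\Delta L^2/(\delta\varepsilon^3))$ copies and $O(\frac{\Delta}{\delta\varepsilon}\log\frac{2L}{\varepsilon})$ bits yields a $(\delta,\varepsilon)$-stationary point (Theorem 4.3).
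2. No adaptive, randomized sequence of single-level programs needs fewer copies in total, up to a constant factor (Theorem 5.1).
3. Every such sequence needs $\Omega(\Delta/(\delta\varepsilon))$ bits in total, even if it uses far more copies (Theorem 5.2).

The lower bounds concern methods that see $v$ only through their scenario variables. They require large dimensions and $C\le\Delta/(\delta\varepsilon)\le L^2/\varepsilon^2$. Under the same restrictions, for $\rho$-weakly convex problems and stationarity measured by the Moreau envelope, we determine both resources up to constants: $\Theta(\rho\Delta L^2/\varepsilon^4)$ copies and $\Theta(\rho\Delta/\varepsilon^2)$ bits (Corollary 5.3).

We now relate these results to the literature on first-order complexity. Upper bounds of order $\varepsilon^{-4}$ are known for weakly convex functions [DD19], also with an approximate maximization oracle [JNJ20]. For Goldstein stationarity of Lipschitz functions, randomized methods attain the order $\delta^{-1}\varepsilon^{-3}$ [Zha+20; CMO23]. Deterministic first-order methods admit no dimension-free bound in general [Jor+23], and the bound in [KL24] involves a modulus of non-convexity. In our program, the global solver carries out the line search that causes this difficulty.

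The closest lower bound is due to Kornowski [Kor26]. In the same parameter range, he shows that zero-respecting first-order methods need $\Omega(\Delta L^2/(\delta\varepsilon^3))$ queries for Goldstein stationarity. His solution concept does not restrict linearization errors, so neither result implies the other.

We claim no priority for the exponents in the first-order model. What is new, to our knowledge, is that they persist when arbitrary global subproblems are allowed. First-order lower bounds give no information about this situation, since a global solver minimizes any nominal function in one call.

Several ingredients come from earlier work. Merging adaptive decisions into one objective by lexicographic weights is an idea of Krentel [Kre88]. The distinction between many and few bits parallels that between adaptive and parallel queries to an NP oracle [BH91]. Our hard functions build on the maximum function of Nemirovski and Yudin [NY83] and the chain of Carmon et al. [Car+20], and the first of them has a two-scale structure like that in [Kor26]. Random, almost orthogonal directions are used as in [WS17; Car+20].

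Section 2 collects the tools we need, and Section 3 defines stationarity and single-level programs. The reformulation is presented in Section 4. Section 5 states the lower bounds and their consequences. The proofs of the lower bounds are in Appendix A.

## 2 Preliminaries

All norms are Euclidean, $[a]_+=\max\{a,0\}$, and $[N]=\{1,\dots,N\}$. We write $\partial$ for the Clarke subdifferential and $h^\circ(x;d)$ for the Clarke directional derivative.

**Definition 2.1.** ([Spi81]) A function $h$ is *lower $C^1$* if it can locally be written as $h(x)=\max_{y\in Y}H(x,y)$, where $Y$ is compact and $H$ and $\nabla_xH$ are continuous.

**Lemma 2.2.** ([Roc82], see also [KLS22, Lemma 2.7]) *If $h$ is lower $C^1$, the directional derivative $h'(x;d)$ exists, equals $h^\circ(x;d)$, and is upper semi-continuous in $x$.*

Since $v(\cdot,u)$ is lower $C^1$ whenever $v$ is, we have

$$g^Td\le v'((y,u);(d,0))\qquad\text{for all } g\in\partial_xv(y,u),\ d\in\mathbb R^n. \tag{2}$$

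**Definition 2.3.** A function $h:\mathbb R^n\to\mathbb R$ is *$\rho$-weakly convex*, $\rho>0$, if $h+\frac\rho2\|\cdot\|^2$ is convex. We then denote the minimizer of $h+\rho\|\cdot-x\|^2$ by $p_h(x)$. The minimum value is the Moreau envelope $E_h(x)$.

The following facts are standard results of convex analysis [HL93], applied after adding a quadratic.

**Lemma 2.4.** *Let $h$ be $\rho$-weakly convex, $x,y\in\mathbb R^n$ and $p=p_h(x)$.*

1. *$h(y)\ge h(x)+g^T(y-x)-\frac\rho2\|y-x\|^2$ for all $g\in\partial h(x)$.*
2. *$2\rho(x-p)\in\partial h(p)$, and $h(y)+\rho\|y-x\|^2\ge E_h(x)+\frac\rho2\|y-p\|^2$.*
3. *If $v$ is continuous, $\mathcal U$ is compact and all $v(\cdot,u)$ are $\rho$-weakly convex, then $f$ is $\rho$-weakly convex and $\partial f(x)=\operatorname{conv}\bigcup\{\partial_xv(x,u)\mid u\in\mathcal U,\ v(x,u)=f(x)\}$.*

**Lemma 2.5.** ([Hoe63]) *Let $b\in\mathbb R^n$ have independent uniform entries $\pm D^{-1/2}$ in $D$ fixed coordinates and zeros elsewhere. If $\|z\|\le R$ and $\lambda>0$, then $\mathbb P(b^Tz>\lambda)\le\exp(-D\lambda^2/(2R^2))$.*

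## 3 Nonlinear robust optimization with single-level programs

Throughout, $\delta,\varepsilon>0$ are given and $\rho:=\varepsilon/\delta$.

**Definition 3.1.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if there are finitely many triples $(y_i,u_i,g_i)$ with $\|y_i-x\|\le\delta$, $u_i\in\mathcal U$ and $g_i\in\partial_xv(y_i,u_i)$, and weights $\lambda_i\ge0$ summing to one, such that

$$\Big\|\sum_i\lambda_ig_i\Big\|\le\varepsilon,\qquad \sum_i\lambda_i\big[f(x)-v(y_i,u_i)-g_i^T(x-y_i)\big]_+\le\delta\varepsilon. \tag{3}$$

This is the stopping test of a bundle method with downshifted tangents [SZ92; Nol13; KLS22]. A tangent that passes above $f(x)$ at $x$ is lowered to that value, which explains the positive part. The radius $\delta$ takes the place of the quadratic term in the downshift. For weakly convex problems, we also use the customary notion based on the Moreau envelope.

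**Definition 3.2.** If $f$ is $\rho$-weakly convex, a point $x$ is *proximally stationary* if $\|p_f(x)-x\|\le4\delta$, that is, if $\|\nabla E_f(x)\|\le8\varepsilon$.

**Lemma 3.3.** *Let Assumption 1.1 hold.*

1. *If $x_j$ is $(\delta_j,\varepsilon_j)$-stationary, $\delta_j,\varepsilon_j\to0$ and $x_j\to\bar x$, then $0\in\partial f(\bar x)$.*
2. *If all $v(\cdot,u)$ are $\rho$-weakly convex, every $(\delta,\varepsilon)$-stationary point is proximally stationary.*

*Proof.* 1.) Fix a unit vector $d$ and $\eta>0$. If $v(\bar x,u)=f(\bar x)$, then $v'((\bar x,u);(d,0))\le f^\circ(\bar x;d)$. By (2), Lemma 2.2 and compactness of $\mathcal U$, there is $\omega>0$ such that

$$g^Td\le f^\circ(\bar x;d)+\eta$$

whenever $\|y-\bar x\|\le\omega$, $u\in\mathcal U$, $f(y)-v(y,u)\le\omega$ and $g\in\partial_xv(y,u)$.

For the triples belonging to $x_j$, (3) gives $\sum_i\lambda_i(f(y_i)-v(y_i,u_i))\le\delta_j\varepsilon_j+2L\delta_j$. The total weight of the triples that violate the above conditions therefore tends to zero. Since $\|g_i\|\le L$, we obtain

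$$-\varepsilon_j\le\sum_i\lambda_ig_i^Td\le f^\circ(\bar x;d)+\eta+o(1).$$

Hence $f^\circ(\bar x;d)\ge0$ for every $d$.

2.) Let $p=p_f(x)$ and $s=\|p-x\|$. Lemma 2.4, 1., applied to each $v(\cdot,u_i)$, and (3) give

$$f(p)\ge f(x)-\delta\varepsilon-\varepsilon s-\tfrac\rho2(s+\delta)^2.$$

Lemma 2.4, 2., gives $f(x)\ge f(p)+\frac32\rho s^2$. With $\varepsilon=\rho\delta$, it follows that $s^2\le2\delta s+\frac32\delta^2$, so $s\le3\delta$. ∎

We next specify what the global solver may be asked. The *local datum* $[v]_u$ is the germ of $v$ along $\mathbb R^n\times\{u\}$: two functions have the same local datum at $u$ if they agree on $\mathbb R^n\times O$ for a neighborhood $O$ of $u$. It contains the entire function $v(\cdot,u)$ and all existing derivatives with respect to $u$.

**Definition 3.4.** A *single-level program with $q\ge1$ copies and $B\ge1$ bits* is a problem

$$\max_{u_1,\dots,u_q\in\mathbb R^m}\ \Phi\big(u_1,[v]_{u_1},\dots,u_q,[v]_{u_q}\big), \tag{4}$$

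where $\Phi$ is an arbitrary function with values in $\{0,\dots,2^B-1\}$. The solver returns some maximizer together with its local data.

Further continuous or integer variables are absorbed into $\Phi$ by maximizing over them. Constraints such as $u_i\in\mathcal U$ are absorbed by assigning the value $0$ to infeasible points.

Inexact solution is covered as well. Suppose an objective with values in $[0,1]$ is to be maximized with absolute gap $1/P$, $P\in\mathbb N$. Replace each feasible value $a$ by $1+\lfloor Pa\rfloor$. Every maximizer of the rounded program is an admissible answer, and this program has $\lceil\log_2(P+2)\rceil$ bits.

Thus (4) includes worst-case evaluations, master problems, searches for several scenarios at once, and programs with Karush–Kuhn–Tucker conditions of the adversary as constraints.

**Definition 3.5.** A *method with $K$ copies and $B$ bits* knows $n,m,\mathcal U,L,\Delta,\delta,\varepsilon$. It poses single-level programs one after another and finally outputs a point. Its choices may depend on a random seed and on all earlier answers, but not otherwise on $v$. The numbers of copies and bits of its programs sum to at most $K$ and $B$, where $B=\infty$ is allowed.

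A *run* is an execution with some choice among the maximizers. The method *finds* points of a given kind on a class of problems if, for each problem in the class, with probability at least $1/2$ over the seed every run outputs such a point.

## 4 A single-level reformulation

### 4.1 The program

We set

$$\tau:=\frac{\delta\varepsilon}4,\qquad k:=\Big\lceil\frac{2L^2}{\varepsilon^2}\Big\rceil,\qquad T:=\Big\lfloor\frac\Delta\tau\Big\rfloor+1,\qquad \gamma:=\frac{\delta}{\varepsilon k},\qquad \ell_j:=\Delta-j\tau .$$

The program consists of stages $j=0,\dots,T-1$. Stage $j$ has a serious iterate $x_j$, trial iterates $z_{j,1},\dots,z_{j,k+1}$, and room for $k$ cutting planes. A binary variable $\beta_{j,i}$ indicates whether plane $i\in[k]$ is used.

$$
\begin{aligned}
\max\quad&\sum_{j=0}^{T-1}(k+1)^{T-1-j}\sum_{i=1}^k\beta_{j,i}\\
\text{s.t.}\quad&x_0=0,\quad z_{j,1}=x_j,\quad z_{j,i+1}=z_{j,i}-\gamma g_{j,i},\quad x_{j+1}=z_{j,k+1},\\
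&u_{j,i}\in\mathcal U,\quad\beta_{j,i}\in\{0,1\},\quad\beta_{j,1}\ge\dots\ge\beta_{j,k},\\
&\beta_{j,i}=0\ \Rightarrow\ g_{j,i}=0,\\
&\beta_{j,i}=1\ \Rightarrow\ \begin{cases}\|y_{j,i}-x_j\|\le\delta,\quad g_{j,i}\in\partial_xv(y_{j,i},u_{j,i}),\\ v(y_{j,i},u_{j,i})+g_{j,i}^T(z_{j,i}-y_{j,i})\ge\ell_{j+1},\\ g_{j,i}^T(z_{j,i}-x_j)\ge-\tau.\end{cases}
\end{aligned}\tag{P}
$$

Program (P) contains neither $f$ nor a constraint that must hold for all scenarios. It is feasible, as all $\beta_{j,i}$ may be zero. It has an optimal solution, as its objective takes finitely many values. For differentiable $v$, it is an ordinary mixed-integer nonlinear program with indicator constraints. We call stage $j$ *full* if $\beta_{j,k}=1$.

### 4.2 Correctness of the program

A feasible point of (P) only exhibits scenarios, and these give lower bounds on $f$. The upper bounds needed in (3) come from optimality. The first lemma shows that a stage can be extended unless its last trial iterate has a small worst-case value.

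**Lemma 4.1.** *Let $f(x)\le\ell$ and $f(z)>\ell-\tau$. Then there are $u\in\mathcal U$ and $y$ on the segment $[x,z]$ such that every $g\in\partial_xv(y,u)$ satisfies*

$$v(y,u)+g^T(z-y)\ge\ell-\tau,\qquad g^T(z-x)\ge-\tau.$$

*Proof.* Choose $u$ with $v(z,u)=f(z)$. Let $d=z-x$ and $h(t)=v(x+td,u)+\tau t$. Since $h(1)>\ell\ge h(0)$, the function $h$ attains its maximum on $[0,1]$ at some $t^*>0$. Put $y=x+t^*d$.

Maximality gives $v'((y,u);(-d,0))\le\tau$, so $g^Td\ge-\tau$ by (2). Consequently,

$$v(y,u)+g^T(z-y)\ge h(t^*)-\tau t^*-\tau(1-t^*)\ge h(1)-\tau>\ell-\tau.\qquad∎$$

**Lemma 4.2.** *Consider a feasible point of (P) and a stage $j$ that uses $q$ planes. Omitting the index $j$ on the planes, put $e_i:=[\ell_j-v(y_i,u_i)-g_i^T(x_j-y_i)]_+$. Then*

$$\|x_{j+1}-x_j\|^2+2\gamma\sum_{i=1}^qe_i\le\delta^2. \tag{5}$$

*Proof.* The last two constraints of (P) together say that $e_i\le\tau+g_i^T(z_i-x_j)$ for $i\le q$. Hence

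$$\|z_{i+1}-x_j\|^2\le\|z_i-x_j\|^2-2\gamma e_i+2\gamma\tau+\gamma^2L^2.$$

We sum over $i\le q$ and use $z_1=x_j$, $z_{q+1}=x_{j+1}$, $2k\gamma\tau=\delta^2/2$ and $k\gamma^2L^2\le\delta^2/2$. ∎

**Theorem 4.3.** *Let Assumption 1.1 hold. Every optimal solution of (P) has a full stage. If $j$ is the first full stage, then $x_j$ is $(\delta,\varepsilon)$-stationary. The program has $kT$ copies and at most $T\lceil\log_2(k+1)\rceil+1$ bits.*

*Proof.* We show by induction that $f(x_j)\le\ell_j$ if no stage before $j$ is full. This holds for $j=0$. Suppose that it holds for $j$ and that stage $j$ uses $q<k$ planes. Then $z_{j,q+1}=x_{j+1}$, and $\|x_{j+1}-x_j\|\le\delta$ by (5).

If $f(x_{j+1})>\ell_{j+1}$, Lemma 4.1 provides a feasible plane with index $q+1$. We add this plane and empty all later stages. This gains $(k+1)^{T-1-j}$ in the objective and loses at most $(k+1)^{T-1-j}-1$, which contradicts optimality. Thus $f(x_{j+1})\le\ell_{j+1}$.

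Since $\ell_T<0\le f$, some stage is full. Let $j$ be the first one. By (5),

$$\Big\|\frac1k\sum_{i=1}^kg_{j,i}\Big\|=\frac{\|x_{j+1}-x_j\|}{k\gamma}\le\varepsilon,\qquad\frac1k\sum_{i=1}^ke_i\le\frac{\delta^2}{2k\gamma}=\frac{\delta\varepsilon}2.$$

As $f(x_j)\le\ell_j$, this implies (3). Finally, the objective takes integer values in $[0,(k+1)^T)$, and one further value marks infeasibility. ∎

**Remark 4.4.** The same proof applies if the stages are solved one after another. This gives at most $T$ programs, each with $k$ copies and the unweighted objective $\sum_i\beta_{j,i}$. One may also add the planes one at a time, which gives a bundle-type method with at most $kT$ programs of one copy each. By Lemma 4.1, $\partial_xv$ may be replaced by any fixed selection of subgradients.

### 4.3 Weakly convex problems

For proximal stationarity, one bit per stage is sufficient.

**Theorem 4.5.** *Let Assumption 1.1 hold and let all $v(\cdot,u)$ be $\rho$-weakly convex. There is a single-level program with $kT$ copies and $T+1$ bits such that each of its optimal solutions yields a proximally stationary point.*

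*Proof.* For a tuple $J\in\mathcal U^k$, let $f_J=\max_{u\in J}v(\cdot,u)$, and abbreviate $E_{f_J}$ and $p_{f_J}$ by $E_J$ and $p_J$.

i) We first show that for every $x$ there is a tuple $J$ with $E_J(x)\ge E_f(x)-\tau$. We use Maurey's sampling argument [Pis81]. Let $p=p_f(x)$. By Lemma 2.4, the vector $g=2\rho(x-p)$ is a convex combination of subgradients of scenarios that are active at $p$. The mean of $k$ independent samples from this combination has expected squared distance at most $L^2/k$ from $g$.

Fix a sample whose mean $\hat g$ satisfies $\|\hat g-g\|^2\le L^2/k$, and let $J$ consist of its scenarios. By Lemma 2.4, 1., for all $y$,

$$f_J(y)+\rho\|y-x\|^2\ge E_f(x)+(\hat g-g)^T(y-p)+\tfrac\rho2\|y-p\|^2\ge E_f(x)-\frac{L^2}{2\rho k}\ge E_f(x)-\tau.$$

ii) The program has variables $J_j\in\mathcal U^k$ and $\beta_j\in\{0,1\}$ for $0\le j<T$, starts from $x_0=0$, and maximizes $\sum_j2^{T-1-j}\beta_j$. If $\beta_j=0$, it sets $x_{j+1}=x_j$. If $\beta_j=1$, it requires $E_{J_j}(x_j)\ge\ell_j-2\tau$ and sets $x_{j+1}=p_{J_j}(x_j)$. The latter relation can be expressed by the optimality conditions of a strongly convex problem. We output $x_j$ for the first $j$ with $\beta_j=1$ and $\|x_{j+1}-x_j\|\le3\delta$.

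iii) Consider an optimal solution. We claim that $E_f(x_j)\le\ell_j$ up to and including the output stage. This holds for $j=0$. If $\beta_j=0$, then by optimality no tuple satisfies the requirement, and i) gives $E_f(x_j)<\ell_{j+1}$.

If $\beta_j=1$, let $p=p_f(x_j)$. Lemma 2.4, 2., applied to $f_{J_j}\le f$, gives

$$\tfrac\rho2\|p-x_{j+1}\|^2\le E_f(x_j)-E_{J_j}(x_j)\le2\tau,$$

so $\|p-x_{j+1}\|\le\delta$. At the output stage, this gives $\|p-x_j\|\le4\delta$. At an earlier stage, it gives $\|p-x_j\|>2\delta$, and therefore

$$E_f(x_{j+1})\le f(p)+\rho\delta^2\le E_f(x_j)-3\rho\delta^2\le\ell_{j+1}.$$

Since $E_f\ge0>\ell_T$, an output stage exists. ∎

## 5 Lower bounds

Let $\mathcal S(n,m)$ be the class of problems (1) with $\mathcal U=[0,1]^m$ that satisfy Assumption 1.1, for which $v$ is continuously differentiable and every $\nabla_xv(\cdot,u)$ is $\rho$-Lipschitz. We state the lower bounds for proximal stationarity. By Lemma 3.3, they also hold for $(\delta,\varepsilon)$-stationarity.

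There are absolute constants $c,C>0$ such that the next two theorems hold whenever

$$C\le\frac{\Delta}{\delta\varepsilon}\le\frac{L^2}{\varepsilon^2}. \tag{6}$$

**Theorem 5.1.** *Assume (6). There are $n,m$, bounded by a polynomial in $L/\varepsilon$, such that every method with $K$ copies that finds proximally stationary points on $\mathcal S(n,m)$ satisfies*

$$K\ge c\,\frac{\Delta L^2}{\delta\varepsilon^3},$$

*regardless of its number of bits.*

**Theorem 5.2.** *Assume (6) and let $K\in\mathbb N$. There are $n$, bounded by a polynomial in $L/\varepsilon$ and $\log K$, and $m$, bounded by a polynomial in $L/\varepsilon$ and $K$, such that every method with $K$ copies and $B$ bits that finds proximally stationary points on $\mathcal S(n,m)$ satisfies*

$$B\ge c\,\frac{\Delta}{\delta\varepsilon}.$$

The proofs are in Appendix A, and we outline them here. A global solver locates every scenario that has a recognizable property. We therefore encode the way to the stationary points in scenarios that are *missing*, and arrange that their absence cannot be certified by local data.

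For Theorem 5.1, there are $N\approx\Delta L^2/(\delta\varepsilon^3)$ random directions, and a stationary point must be correlated with more than half of them. Each scenario displays one direction. The other directions only determine which similar scenarios are missing. A union bound over all selections of directions shows that every program has an optimal solution that reveals at most one direction per copy.

For Theorem 5.2, each link of a chain has one of two depths, chosen at random. If the link is shallow, a positive answer computed from the known part of the chain remains correct with high probability. If it is deep, a negative answer remains correct. Each bit can thus be answered after uncovering two links on average.

Together with Theorem 4.3, Theorem 5.1 shows that the size of (P) is optimal in the range (6). By Remark 4.4, programs with one copy already attain this total. Coupling scenarios in larger programs therefore cannot reduce the worst-case number of copies by more than a constant factor. For weakly convex problems, we obtain the following.

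**Corollary 5.3.** *Let $C\varepsilon^2\le\rho\Delta\le L^2$. Consider the problems of all dimensions that satisfy Assumption 1.1 with $\rho$-weakly convex $v(\cdot,u)$. To find a point with $\|\nabla E_f(x)\|\le8\varepsilon$ with budgets independent of the dimensions, $\Theta(\rho\Delta L^2/\varepsilon^4)$ copies and $\Theta(\rho\Delta/\varepsilon^2)$ bits are necessary and sufficient. One program attains both bounds.*

*Proof.* Apply Theorems 4.5, 5.1 and 5.2 with $\delta=\varepsilon/\rho$. ∎

The exponential range of the objective of (P) cannot be avoided, and parallel solver calls are no substitute for it.

**Corollary 5.4.** *In the setting of Theorem 5.2, consider a method with $K$ copies that finds proximally stationary points.*

1. *If it consists of one program, its objective must be resolved to $2^{\Omega(\Delta/(\delta\varepsilon))}$ distinct levels.*
2. *Suppose that it works in rounds, each consisting of at most $P$ simultaneous programs with objective values in $[0,1]$ and absolute gap $1/P$. Then it needs $\Omega\big(\Delta/(\delta\varepsilon\log(2P))\big)$ rounds.*

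*Proof.* The first claim is Theorem 5.2 for one program. For the second, round the objectives as in Section 3 and add up those of one round, using disjoint variables. A maximizer of the sum answers all these programs, and the sum has $O(\log(2P))$ bits. ∎

## 6 Conclusion

Under Assumption 1.1, approximate stationary points of a robust problem can be read off from one single-level program whose number of copies is independent of the dimensions. In the black-box model, in high dimension and in the range (6), this number is optimal. In the same setting, any reformulation of comparable size needs an objective of exponential range. Since such objectives are numerically impractical, the stagewise form in Remark 4.4 is the natural one to implement.

The lower bounds do not restrict reformulations that exploit the algebraic description of a particular model, such as a gas network. We leave open the optimal size in small dimension, the necessity of the logarithmic factor in Theorem 4.3, and the validity of Theorem 5.1 for Goldstein stationarity without a bound on linearization errors.

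## A Proofs of the lower bounds from Section 5

### A.1 Reduction to finite lists of scenarios

Let $\varphi_1,\dots,\varphi_M:\mathbb R^n\to\mathbb R$ be known $L$-Lipschitz functions with $\rho$-Lipschitz gradients. An unknown nonempty set $S\subseteq[M]$ defines $f_S=\max_{i\in S}\varphi_i$.

A *list program* with $q$ copies and $B$ bits is a function $\Psi$ from the subsets of $[M]$ with at most $q$ elements to $\{0,\dots,2^B-1\}$. Its answer is a maximizer among the subsets of $S$. List methods and their runs are defined as in Definition 3.5. We may assume that every method is defined, and respects its budgets, on all sequences of answers.

**Lemma A.1.** *Let $S$ be random with $f_S\ge0$ and $f_S(0)\le\Delta$. Suppose that every deterministic list method with $K$ copies and $B$ bits has, with probability at least $0.7$, a run whose output is not proximally stationary for $f_S$. Then, for some $m=O(K\log(M+2))$, no method with $K$ copies and $B$ bits finds proximally stationary points on $\mathcal S(n,m)$.*

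*Proof.* i) Let $Q=10K(M+2)^{2K}$ and $m=\lceil\log_2(MQ)\rceil$. Assign distinct vertices $o(i,\omega)$ of $[0,1]^m$ to the pairs $(i,\omega)\in[M]\times[Q]$. We call the closed ball of radius $1/3$ around $o(i,\omega)$ the *cell* $(i,\omega)$. The cells are disjoint.

Let $\psi:\mathbb R^m\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi(u)=0$ for $\|u\|\ge1/3$. For a uniformly random map $\pi:[M]\to[Q]$, independent of $S$, put

$$v(x,u)=\sum_{i\in S}\psi\big(u-o(i,\pi(i))\big)\,\varphi_i(x).$$

This problem belongs to $\mathcal S(n,m)$, and $f=f_S$.

A *configuration* is a tuple $(u_1,\dots,u_q)$ together with a label "on" or "off" for each cell that the tuple meets. It determines local data, and hence a value of the objective in (4). It is *true* if, among the cells it meets, exactly those of the form $(i,\pi(i))$ with $i\in S$ are labelled on.

ii) Given a deterministic method and $\pi$, we define a list method. Let $I$ be the union of the answers it has received so far. Suppose the given method poses a program $\Phi$ with $q$ copies. For $J\subseteq[M]$, consider the configurations with the following two properties:

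- Every cell labelled on has the form $(i,\pi(i))$ with $i\in J$.
- No cell $(i,\pi(i))$ with $i\in I\cup J$ is labelled off.

Such configurations exist, as a tuple may avoid all cells. Let $\mathcal C(J)$ be one of largest value, chosen by a fixed rule. The list method poses $\Psi(J)=\Phi(\mathcal C(J))$ for $|J|\le q$. On receiving $J$, it passes $\mathcal C(J)$ to the given method.

iii) Call $\pi$ *good* if, for all possible sequences of answers, no configuration that is passed on labels a cell $(i,\pi(i))$ off. There are at most $(M+2)^{2K}$ sequences of at most $K$ sets with total size at most $K$.

For a fixed sequence, the last configuration depends only on the values of $\pi$ on the union of its sets. For $i$ in this union, $(i,\pi(i))$ is not labelled off by construction. Each off cell $(i,\omega)$ with $i$ outside the union satisfies $\omega=\pi(i)$ with probability $1/Q$, and there are at most $K$ off cells. Hence $\pi$ is good with probability at least $0.9$.

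iv) Let $\pi$ be good, and consider a run of the list method on $S$, so that $I\subseteq S$. For $J\subseteq S$ with $|J|\le q$, the configuration $\mathcal C(J)$ is true. Conversely, every true configuration competes in the definition of $\mathcal C(J)$, where $J\subseteq S$ is the index set of its on cells. Thus $\mathcal C(J)$ maximizes (4) whenever $J$ maximizes $\Psi$.

Every run of the list method therefore yields a run of the given method with the same output. The given method has a failing run with probability at least $0.9\cdot0.7>1/2$. Averaging over the seed proves the claim for randomized methods. ∎

### A.2 A common frame for both constructions

In this appendix, $1\le T\le k$ are integers that are specified below and differ from those of Section 4 by constant factors. We set

$$\kappa=400,\qquad\sigma=\frac1{64\kappa},\qquad\eta=\frac{\kappa\sigma^2}2,\qquad r=\sqrt k,\qquad R=(\kappa+2)r,$$

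and take proximal points with parameter $\kappa$ in place of $\rho$.

Let $H_t(x)=\frac12\|x\|^2$ for $\|x\|\le t$ and $H_t(x)=t\|x\|-\frac12t^2$ otherwise. Our lists consist of functions

$$\varphi_{a,z,\nu}(x)=H_R(x)-a^Tx-\nu-\kappa H_r(x-z),\qquad\|a\|\le r.$$

They are $(2\kappa+3)r$-Lipschitz. Their second derivatives lie between $-\kappa$ and $1$, so their gradients are $\kappa$-Lipschitz. The centers $z$ are taken from a fixed $\eta/(2\kappa r)$-net $Z$ of the ball $\{\|z\|\le R+r\}$, with $\log|Z|=O(n\log(2k))$.

For a Lipschitz function $W$, define

$$W^\sharp(z):=\max_x\Big(W(x)-\frac\kappa2\|x-z\|^2\Big).$$

**Lemma A.2.** *Let $h_j=H_R-a_j^T(\cdot)-W_j$ be finitely many functions, where $\|a_j\|\le r$, $\|\nabla W_j\|\le\kappa r$, and $\nabla W_j$ is $\kappa$-Lipschitz. Put*

$$F=\max_jh_j,\qquad f=\max_{j,\ z\in Z}\varphi_{a_j,z,W_j^\sharp(z)}.$$

1. *We have $f\le F$ and $\inf f\ge\min_{\|x\|\le R}F(x)-\eta$.*
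2. *If $\|p_f(x)-x\|\le\sigma$, there is $p$ with $\|p\|<R$, $\|p-x\|\le1/10$ and $\operatorname{dist}(0,\partial F(p))\le1/16$.*

*Proof.* 1.) For $\|x-z\|\le r$, the definition of $W_j^\sharp$ gives

$$W_j(x)\le W_j^\sharp(z)+\kappa H_r(x-z).$$

Outside this ball, the right-hand side grows at rate $\kappa r$ along rays from $z$. So the inequality holds for all $x$, and $f\le F$.

Equality holds for $z=x-\nabla W_j(x)/\kappa$, because $x$ is then a critical point of the concave function $W_j-\frac\kappa2\|\cdot-z\|^2$. The right-hand side is $2\kappa r$-Lipschitz in $z$. By the choice of $Z$, we get $f(x)\ge F(x)-\eta$ for $\|x\|\le R$.

For $\|x\|\ge R$, every $h_j$ and every $\varphi_{a,z,\nu}$ has radial derivative at least $R-r-\kappa r\ge1$. This proves the bound on $\inf f$. It also shows that all subgradients of $f$ and $F$ at such points have norm at least $1$.

2.) Let $\bar p=p_f(x)$ and $p=p_F(x)$. Since $f$ has a subgradient of norm at most $2\kappa\sigma<1$ at $\bar p$, we have $\|\bar p\|<R$. Hence $E_F(x)\le E_f(x)+\eta$. On the other hand, Lemma 2.4, 2., gives

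$$E_F(x)\ge f(p)+\kappa\|p-x\|^2\ge E_f(x)+\tfrac\kappa2\|p-\bar p\|^2.$$

Thus $\|p-\bar p\|\le\sigma$ and $\|p-x\|\le2\sigma$. The subgradient $2\kappa(x-p)\in\partial F(p)$ has norm at most $1/16$, which also forces $\|p\|<R$. ∎

**Lemma A.3.** *Let $b_l$, $l\in G$, be orthonormal, and let $V,W$ be Lipschitz functions such that $V$ is constant along each $b_l$. If, for some $z$ and all $x$,*

$$W(x)\le V(x)+\frac\kappa2\sum_{l\in G}\big(b_l^T(x-z)\big)^2,$$

*then $W^\sharp(z)\le V^\sharp(z)$.*

*Proof.* Let $x'=x-\sum_{l\in G}b_lb_l^T(x-z)$. Then $W(x)-\frac\kappa2\|x-z\|^2\le V(x')-\frac\kappa2\|x'-z\|^2$. ∎

Both constructions will satisfy $F(0)\le0$ and $F\ge-25.5\,T$ on the ball of radius $R$. To return to the given parameters, let $\delta_0=\sigma/4$ and $\varepsilon_0=\kappa\delta_0$, and replace every list function $\varphi$ by

$$x\mapsto\frac{\delta\varepsilon}{\delta_0\varepsilon_0}\Big(\varphi\big(\tfrac{\delta_0}\delta x\big)+26T\Big).$$

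Take $k=\lfloor c_0L^2/\varepsilon^2\rfloor$ and $T=\lfloor c_0\Delta/(\delta\varepsilon)\rfloor$ with a small absolute constant $c_0$. For $C$ large enough, (6) gives $2\le T\le k$. The scaled functions are $L$-Lipschitz and have $\rho$-Lipschitz gradients. The scaled $f$ is nonnegative and at most $\Delta$ at the origin. Proximal stationarity corresponds to $\|p_f(x)-x\|\le\sigma$ before scaling.

By Lemmas A.1 and A.2, it remains to prove the following for every deterministic list method within the respective budget:

> $(\ast)$ With probability at least $0.7$, some run outputs a point $x$ for which no $p$ as in Lemma A.2, 2., exists.

An output with $\|x\|>R+r$ always has this property.

Both proofs use the step function $\theta$ defined by $\theta(0)=0$ and $\theta'(\xi)=[4-16|\xi-3/4|]_+$. It vanishes for $\xi\le1/2$ and equals $1$ for $\xi\ge1$.

### A.3 Proof of Theorem 5.1

Let $N=kT$ and $K=\lfloor N/2\rfloor$. We prove $(\ast)$ for list methods with $K$ copies.

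i) *The function.* Split $\mathbb R^n$, $n=ND$, into $N$ blocks of $D$ coordinates. Let $b_1,\dots,b_N$ be independent random vectors as in Lemma 2.5, with $b_l$ supported on block $l$. They are orthonormal. Put $\xi_l(x)=\sqrt k\,b_l^Tx$ and $\mu=1/(32\sqrt T)$. Define $\alpha$ by $\alpha(0)=0$ and $\alpha'(\xi)=\min\{2[\xi-\mu]_+,2\}$.

For $j\in[N]$ and $I\subseteq[N]$, let

$$W_j^I=\frac1k\Big(j-1+\sum_{l\in I}\alpha(\xi_l)+\sum_{l\in I,\ l\ge j}\theta(\xi_l)\Big),$$

and set $W_j=W_j^{[N]}$, $h_j=H_R-\xi_j-W_j$ and $F=\max_jh_j$. Then $\|\nabla W_j\|\le6\sqrt T$ and $\nabla W_j$ is $18$-Lipschitz. So Lemma A.2 applies with $a_j=\sqrt k\,b_j$.

We have $F(0)=0$. Moreover, $\frac1N\sum_j\xi_j(x)\le\|x\|$ and $W_j(x)\le T+6\sqrt T\|x\|$. Averaging the $h_j$ gives, for $\|x\|\le R$,

$$F(x)\ge\tfrac12\|x\|^2-7\sqrt T\|x\|-T\ge-25.5\,T.$$

ii) *If $\|p\|<R$ and $\operatorname{dist}(0,\partial F(p))\le1/16$, then $\xi_l(p)>1/4$ for all $l$.* We write $\xi_l=\xi_l(p)$. Let $g=\sum_j\lambda_j\nabla h_j(p)$ be a convex combination over the active indices with $\|g\|\le1/16$. Then

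$$\sqrt k\,b_l^Tg=\xi_l-\alpha'(\xi_l)-\theta'(\xi_l)\sum_{j\le l}\lambda_j-k\lambda_l.$$

Let $G=\{l\mid\xi_l\le1\}$. For $l\in G$ we have $\alpha'(\xi_l)\ge2[\xi_l]_+-2\mu$, and hence

$$|\xi_l|+k\lambda_l\le2\mu-\sqrt k\,b_l^Tg.$$

The vector of right-hand sides has norm at most $2\mu\sqrt N+\sqrt k/16=\sqrt k/8$. Therefore

$$\sum_{l\in G}\xi_l^2\le\frac k{64},\qquad\sum_{l\in G}\lambda_l^2\le\frac1{64k}. \tag{7}$$

In particular, at most $k/4$ indices in $G$ have $|\xi_l|\ge1/4$.

Put $\Gamma_j=\frac1k\sum_{l<j}(1-\theta(\xi_l))\ge0$. Up to a term that does not depend on $j$, the value $h_j(p)$ equals $-\xi_j-\Gamma_j$. So the active indices are those that minimize $\xi_j+\Gamma_j$.

Suppose that some index $l$ has $\xi_l\le1/4$, and take the first one. Only earlier indices with values in $(1/4,1)$ contribute to $\Gamma_l$, so $\Gamma_l\le1/4$. Every active $j$ thus satisfies $\xi_j+\Gamma_j\le1/2$. It follows that $j\in G$ and $\theta(\xi_j)=0$.

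At most $k/4$ active indices have $\xi_j<-1/4$. All others have $\Gamma_j\le3/4$. Each of them adds $1/k$ to $\Gamma$ at all later indices, so there are at most $3k/4+1$ of them. Hence at most $2k$ indices are active, and $\sum_{l\in G}\lambda_l^2\ge1/(2k)$. This contradicts (7).

iii) *The list.* Let $A$ be the finite set of all values $W_j^\sharp(z)$, for $j\in[N]$, $z\in Z$ and all outcomes of $b_1,\dots,b_N$. The list consists of the functions $\varphi_{\sqrt k\,b,z,\nu}$, indexed by $(j,b,z,\nu)$, where $b$ is a possible value of $b_j$, $z\in Z$ and $\nu\in A$. For $I\subseteq[N]$, put

$$S_I=\{(j,b_j,z,\nu)\mid j\in I,\ \nu\ge(W_j^I)^\sharp(z)\},\qquad S=S_{[N]}.$$

Then $f_S$ is the function $f$ of Lemma A.2. The set $S_I$ depends only on $(b_l)_{l\in I}$ and has two properties.

(a) Every element of $S$ with $j\in I$ belongs to $S_I$, because $W_j^I\le W_j$.

(b) An element of $S_I$ belongs to $S$ if its center satisfies $\xi_l(z)\le\mu$ for all $l\notin I$. Indeed, $\alpha(\xi)+\theta(\xi)\le9[\xi-\mu]_+^2$. Hence $W_j(x)\le W_j^I(x)+9\sum_{l\notin I}(b_l^T(x-z))^2$, and Lemma A.3 applies.

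iv) *The run.* We maintain a set $I$, which is initially empty. Suppose the method poses $\Psi$ with $q$ copies. For $I'\supseteq I$, let $J(I')$ be a maximizer of $\Psi$ among the subsets of $S_{I'}$, chosen by a fixed rule. Among the sets $I'$ with $|I'\setminus I|\le q$, choose one that maximizes $\Psi(J(I'))$. We answer $J(I')$ and replace $I$ by $I'$.

By (a), the value of this answer is at least the optimal value for $S$. The answer is therefore valid as soon as $J(I')\subseteq S$.

Fix a chain $I_1\subseteq\dots\subseteq I_t$ with $0\le t\le K$ and $|I_t|\le K$, where $I_0=\emptyset$. There are at most $(N+2)^{2K}$ such chains. The execution with answers $J(I_1),\dots,J(I_t)$ depends only on $(b_l)_{l\in I_t}$. Consider the at most $K$ centers in its last answer. Include also its output, if the method stops there and the output has norm at most $R+r$. These points are independent of $b_l$ for $l\notin I_t$.

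By Lemma 2.5, the probability that for some chain one of these points has $\xi_l>\mu$ with $l\notin I_t$ is at most

$$(N+2)^{2K}(K+1)N\exp\Big(-\frac{D\mu^2}{2k(R+r)^2}\Big).$$

This is at most $0.1$ for a suitable $D$ that is polynomial in $k$.

Outside this event, all answers are valid by (b). Moreover, an output $x$ with $\|x\|\le R+r$ has $\xi_l(x)\le\mu$ for at least $N/2$ indices. By ii), a point $p$ as in Lemma A.2, 2., would then satisfy

$$\|p-x\|^2\ge\frac N{2k}\Big(\frac14-\mu\Big)^2\ge\frac12\Big(\frac7{32}\Big)^2>\frac1{100},$$

which is impossible. This proves $(\ast)$. Since $n$, $K$ and $\log M$ are polynomial in $k$, so is $m$. ∎

### A.4 Proof of Theorem 5.2

We prove $(\ast)$ for list methods with $K$ copies and $B\le T/10$ bits.

i) *The function.* Let $n=TD$, and let $b_1,\dots,b_T$ be independent random vectors on disjoint blocks as before. Let $s_1,\dots,s_T\in\{0,1\}$ be uniform and independent of each other and of the $b_t$. Put $\xi_t(x)=b_t^Tx$ and $\xi_0=1$.

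Define $\chi$ by $\chi(-2)=0$ and $\chi'(\xi)=2\min\{1,[2-|\xi|]_+\}$, so that $0\le\chi\le6$. Let

$$W=\sum_{t=1}^T\big(\theta(\xi_{t-1})\chi(\xi_t)+6s_t\theta(\xi_t)\big),\qquad F=H_R-W.$$

The partial derivatives of $W$ with respect to the $\xi_t$ lie in $[0,50]$. Its Hessian in these variables is tridiagonal almost everywhere, with absolute row sums at most $210$. So Lemma A.2 applies with one piece and $a=0$. Since $0\le W\le12T$, we have $F(0)\le0$ and $F\ge-12T$.

Suppose that $\|p\|<R$ and $\xi_T(p)<1$. Let $t$ be the first index with $\xi_t(p)<1$. Then $\theta(\xi_{t-1}(p))=1$, and

$$b_t^T\nabla F(p)\le\xi_t(p)-\chi'(\xi_t(p))\le-1.$$

Hence an output $x$ with $\xi_T(x)\le1/4$ has the property required in $(\ast)$.

ii) *The list.* Let $A$ be the finite set of all values $W^\sharp(z)$, for $z\in Z$ and all outcomes of the random data. The list consists of the functions $\varphi_{0,z,\nu}$ with $(z,\nu)\in Z\times A$. We take $S=\{(z,\nu)\mid\nu\ge W^\sharp(z)\}$, so that $f_S$ is the function $f$ of Lemma A.2.

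For $t\in[T]$, put

$$V_t=\sum_{l\le t}\theta(\xi_{l-1})\chi(\xi_l)+6\sum_{l<t}s_l\theta(\xi_l)+6\theta(\xi_t),\qquad S_t=\{(z,\nu)\mid\nu\ge V_t^\sharp(z)\}.$$

The set $S_t$ depends only on $b_1,\dots,b_t$ and $s_1,\dots,s_{t-1}$. It has two properties.

(a) If $s_t=1$, then $W\ge V_t$, and hence $S\subseteq S_t$.

(b) If $s_t=0$, an element of $S_t$ belongs to $S$ if its center satisfies $\xi_l(z)\le1/4$ for all $l>t$. Indeed, $\chi\le6$ gives $W\le V_t+12\sum_{l>t}\theta(\xi_l)$. Also, $12\theta(\xi)\le\frac\kappa2(\xi-\zeta)^2$ whenever $\zeta\le1/4$. So Lemma A.3 applies.

iii) *The run.* A list program $\Psi$ with $B'$ bits can be solved by bisection, using $B'$ questions of the form: is there an admissible $J\subseteq S$ with $\Psi(J)\ge\ell$? Each positive answer comes with a witness $J$, and the last witness is a maximizer. If all answers are negative, the empty set is a maximizer. The method thus gives rise to at most $B$ questions.

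We answer them in rounds $t=1,2,\dots,T-1$. In round $t$, we compute the answer to the current question with $S_t$ in place of $S$, choosing a witness by a fixed rule. We accept a negative answer if $s_t=1$ and a positive answer if $s_t=0$. Otherwise, the question is carried over to the next round.

The tentative answer in round $t$ is determined by $b_1,\dots,b_t$ and $s_1,\dots,s_{t-1}$. Given these, it is accepted with probability $1/2$. The expected number of fair coin tosses needed for $B$ successes is $2B$. By Markov's inequality, the $T-1$ rounds are insufficient with probability at most $2B/T\le0.2$.

The witness of round $t$ has at most $K$ centers, and these are independent of $b_l$ for $l>t$. An output reached within $T-1$ rounds is independent of $b_T$. By Lemma 2.5, the probability that one of these centers has $\xi_l>1/4$ for some $l>t$, or that an output of norm at most $R+r$ has $\xi_T>1/4$, is at most

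$$(KT^2+1)\exp\Big(-\frac D{32(R+r)^2}\Big).$$

This is at most $0.1$ for a suitable $D=O(k\log(KT))$.

With probability at least $0.7$, neither exceptional event occurs. All accepted answers are then correct for $S$ by (a) and (b), so they form a run. By i), its output has the property required in $(\ast)$. Finally, $n$ and $\log M$ are polynomial in $k$ and $\log K$, and Lemma A.1 gives the bound on $m$. ∎

## References

- [BEN09] Ben-Tal, A., El Ghaoui, L., and Nemirovski, A. *Robust optimization*. Princeton University Press, 2009.
- [BF76] Blankenship, J. W. and Falk, J. E. "Infinitely constrained optimization problems". In: *J. Optim. Theory Appl.* 19 (1976), pp. 261–281.
- [BH91] Buss, S. R. and Hay, L. "On truth-table reducibility to SAT". In: *Inform. and Comput.* 91 (1991), pp. 86–102.
- [BHV15] Ben-Tal, A., den Hertog, D., and Vial, J.-P. "Deriving robust counterparts of nonlinear uncertain inequalities". In: *Math. Program.* 149 (2015), pp. 265–299.
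- [Car+20] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. "Lower bounds for finding stationary points I". In: *Math. Program.* 184 (2020), pp. 71–120.
- [CMO23] Cutkosky, A., Mehta, H., and Orabona, F. "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion". In: *ICML*, 2023.
- [DD19] Davis, D. and Drusvyatskiy, D. "Stochastic model-based minimization of weakly convex functions". In: *SIAM J. Optim.* 29 (2019), pp. 207–239.
- [GW23] Grüne, C. and Wulf, L. *Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization*. 2023. arXiv:2311.10540.
- [HL93] Hiriart-Urruty, J.-B. and Lemaréchal, C. *Convex analysis and minimization algorithms I, II*. Springer, 1993.
- [Hoe63] Hoeffding, W. "Probability inequalities for sums of bounded random variables". In: *J. Amer. Statist. Assoc.* 58 (1963), pp. 13–30.
- [JNJ20] Jin, C., Netrapalli, P., and Jordan, M. I. "What is local optimality in nonconvex-nonconcave minimax optimization?" In: *ICML*, 2020.
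- [Jor+23] Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., and Zampetakis, M. "Deterministic nonsmooth nonconvex optimization". In: *COLT*, 2023.
- [KL24] Kong, S. and Lewis, A. S. "The cost of nonconvexity in deterministic nonsmooth optimization". In: *Math. Oper. Res.* 49 (2024).
- [KLS22] Kuchlbauer, M., Liers, F., and Stingl, M. "Adaptive bundle methods for nonlinear robust optimization". In: *INFORMS J. Comput.* 34 (2022), pp. 2106–2124.
- [Kor26] Kornowski, G. *The complexity of finding stationary points in nonsmooth nonconvex optimization*. 2026. arXiv:2609.17780.
- [Kre88] Krentel, M. W. "The complexity of optimization problems". In: *J. Comput. System Sci.* 36 (1988), pp. 490–509.
- [Lev69] Levin, V. L. "Application of E. Helly's theorem to convex programming, problems of best approximation and related questions". In: *Math. USSR-Sb.* 8 (1969), pp. 235–247.
- [Ley+20] Leyffer, S., Menickelly, M., Munson, T., Vanaret, C., and Wild, S. M. "A survey of nonlinear robust optimization". In: *INFOR* 58 (2020), pp. 342–373.
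- [MB09] Mutapcic, A. and Boyd, S. "Cutting-set methods for robust convex optimization with pessimizing oracles". In: *Optim. Methods Softw.* 24 (2009), pp. 381–406.
- [Nol13] Noll, D. "Bundle method for non-convex minimization with inexact subgradients and function values". In: *Computational and analytical mathematics*. Springer, 2013, pp. 555–592.
- [NY83] Nemirovski, A. S. and Yudin, D. B. *Problem complexity and method efficiency in optimization*. Wiley, 1983.
- [Pis81] Pisier, G. "Remarques sur un résultat non publié de B. Maurey". In: *Séminaire d'analyse fonctionnelle 1980–1981*. École Polytechnique, 1981.
- [Roc82] Rockafellar, R. T. "Favorable classes of Lipschitz-continuous functions in subgradient optimization". In: *Progress in nondifferentiable optimization*. IIASA, 1982, pp. 125–143.
- [Spi81] Spingarn, J. E. "Submonotone subdifferentials of Lipschitz functions". In: *Trans. Amer. Math. Soc.* 264 (1981), pp. 77–89.
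- [SZ92] Schramm, H. and Zowe, J. "A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results". In: *SIAM J. Optim.* 2 (1992), pp. 121–152.
- [TJK23] Turan, E. M., Jäschke, J., and Kannan, R. *Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs*. 2023. arXiv:2303.00219.
- [WJ22] Wang, Z. and Jungers, R. M. *Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis*. 2022. arXiv:2204.08733.
- [WS17] Woodworth, B. and Srebro, N. *Lower bound for randomized first order convex optimization*. 2017. arXiv:1709.03594.
- [Zha+20] Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. "Complexity of finding stationary points of nonconvex nonsmooth functions". In: *ICML*, 2020.
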